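# A Stein Phenomenon for the Data Augmentation Algorithm in Bayesian Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi_n$ be the posterior for a linear regression with $n$ responses of dimension $d$, errors from a scale mixture of normals, and the usual non-informative prior. Qin and Hobert (2015) carried a geometric ergodicity theorem for the associated data augmentation algorithm from $d=1$ to general $d$. We ask whether the speed of the algorithm also carries over, and find that it changes at $d=3$. For Laplace errors and data from the model, the mixing time from a warm start has exact order $\log n$ when $d=1$, exact order $\log n/\log\log n$ when $d=2$, and is bounded when $d\ge3$. When $d\ge3$, boundedness needs only a mild tail condition on the mixing density, which allows unbounded likelihoods and infinite Fisher information. Moreover, for every mixing density with finite mean, the regression coefficients and the shape of the scale matrix then converge at a limiting rate of at most $2/d$. The same bound holds for the multivariate Laplace distribution, which attains it.

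## 1 Introduction

Consider independent $d$-dimensional responses
$$
Y_i=\beta^Tx_i+\Sigma^{1/2}\varepsilon_i,\qquad \varepsilon_i=G_i/\sqrt{Z_i},\qquad i=1,\dots,n. \tag{1}
$$
The vectors $x_i\in\mathbb R^p$ are known, $\beta$ is a $p\times d$ matrix, and $\Sigma$ is positive definite. The $G_i$ are standard normal vectors, the $Z_i$ have a *mixing density* $h$ on $(0,\infty)$, and all are independent. Thus the errors have density
$$
f(e)=\int_0^\infty \Big(\frac u{2\pi}\Big)^{d/2}\exp\Big\{-\frac{u|e|^2}2\Big\}h(u)\,du .
$$
The choice $h(u)=c_0u^{-2}e^{-c_0/u}$ gives the multivariate Laplace distribution. More generally, we call $h$ of *Laplace type* if $u^2h(u)\to c_0\in(0,\infty)$ as $u\to\infty$.

Write $\theta=(\beta,\Sigma)$, and let $X$ and $y$ be the matrices with rows $x_i^T$ and $y_i^T$. Let $\pi_n$ be the posterior under the prior $(\det\Sigma)^{-(d+1)/2}\,d\beta\,d\Sigma$. For $z\in(0,\infty)^n$ put
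$$
\Omega=\Big(\sum z_ix_ix_i^T\Big)^{-1},\qquad \mu=\Omega\sum z_ix_iy_i^T,\qquad \Psi=\sum z_iy_iy_i^T-\mu^T\Omega^{-1}\mu .
$$
The data augmentation (DA) algorithm for $\pi_n$ (Liu, 1996) moves from $(\beta_m,\Sigma_m)=(\beta,\Sigma)$ as follows.

---

One iteration of the DA algorithm:

1. Draw $z_1,\dots,z_n$ independently, $z_i$ from the density proportional to $u^{d/2}e^{-r_iu/2}h(u)$, where $r_i=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i)$.
2. Set $\Sigma_{m+1}=\Psi^{1/2}W^{-1}\Psi^{1/2}$, where $W$ is Wishart with $n-p$ degrees of freedom and scale $I_d$.
3. Draw $\beta_{m+1}\sim \mathrm N_{p,d}(\mu,\Omega,\Sigma_{m+1})$.

---

Here $\mathrm N_{p,d}(\mu,\Omega,\Sigma)$ is the law of $\mu+\Omega^{1/2}\Xi\,\Sigma^{1/2}$, where $\Xi$ has iid standard normal entries. Step 1 makes sense for every $h$ when all $r_i$ are positive, and the remaining states form a null set. Denote the Markov kernel by $K$.

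Qin and Hobert (2015) give conditions for geometric ergodicity of this chain that have the same form in every dimension, and their proof reduces the key inequality to the case $d=1$. They work under condition $\mathcal M$, which is $EZ^{d/2}<\infty$. Laplace errors satisfy $\mathcal M$ only when $d=1$. One might therefore expect the multivariate chain to be at best as well behaved as the univariate one. We show that, in large samples, dimensions one and two are in fact the troublesome ones.

Throughout, $p$, $d$ and $h$ are fixed, and the data come from (1) with an arbitrary true parameter. We assume that the sequence $x_1,x_2,\dots$ is bounded and that $n^{-1}X^TX$ has a positive definite limit. The posterior is then almost surely proper for large $n$ (Lemma 5).

Fix $M\ge2$ and $\epsilon\in(0,1/2)$. A probability measure $\nu$ is a *warm start* if $\nu\le M\pi_n$. With $\|\cdot\|$ denoting total variation distance, the mixing time is
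$$
\tau_n=\min\{m:\ \|\nu K^m-\pi_n\|\le\epsilon\ \text{ for every warm start }\nu\}.
$$
We say that $\tau_n$ has *exact order* $t_n$ if $\tau_n/t_n$ and $t_n/\tau_n$ are both $O_P(1)$.

Nothing will be assumed about $h$ near the origin. Its right tail enters through
$$
\ell(t)=E\min(Z,t),\qquad \kappa=\limsup_{t\to\infty}\frac{t\,P(Z>t)}{\ell(t)}\in[0,1].
$$
If $EZ<\infty$, and in particular if $\mathcal M$ holds with $d\ge2$, then $\kappa=0$. If $P(Z>t)$ is regularly varying with index $-\alpha<0$, then $\kappa=\max(1-\alpha,0)<1$. In particular, $\kappa=0$ for densities of Laplace type. We can now state the results.

**Theorem 1.** *If $d\ge3$ and $\kappa<1$, then $\tau_n=O_P(1)$.*

Call $\Sigma/(\det\Sigma)^{1/d}$ the *shape* of $\Sigma$. Let $\|\cdot\|_*$ be the total variation distance between the joint laws of $\beta$ and the shape.

**Theorem 2.** *If $d\ge3$ and $\kappa=0$, then for each fixed $m$,*
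$$
\sup_{\nu\le M\pi_n}\|\nu K^m-\pi_n\|_*\le\frac{\sqrt{M-1}}2\Big(\frac2d\Big)^m+o_P(1). \tag{2}
$$
*The rate $2/d$ is attained when $h$ is of Laplace type. In that case, for the stationary chain, the law of $(\beta_0,\dots,\beta_m)$ given the data, after centering and multiplication by $\sqrt{n\log n}$, converges in total variation, in probability, to that of a stationary Gaussian autoregression with coefficient $2/d$.*

**Theorem 3.** *If $h$ is of Laplace type, then $\tau_n$ has exact order*
$$
\log n\quad(d=1),\qquad \frac{\log n}{\log\log n}\quad(d=2),\qquad 1\quad(d\ge3).
$$

The only coordinate omitted from (2) is $\det\Sigma$. Its limiting rate has no bound below one that is free of $h$: for Student's $t$ errors with $k$ degrees of freedom, it is $(d+2)/(k+d+2)$. One extra univariate draw removes this exception.

**Corollary 1.** *Let $d\ge3$ and $\kappa=0$. After step 3, replace the new state $(\beta,\Sigma)$ by $(\beta,v\Sigma)$, where $v$ has density proportional to $v^{-nd/2-1}\prod_i f\big((v\Sigma)^{-1/2}(y_i-\beta^Tx_i)\big)$. The resulting chain satisfies (2) with $\|\cdot\|$ in place of $\|\cdot\|_*$.*

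**Remark 1.** Previous analyses of this algorithm and its relatives establish geometric ergodicity or the trace-class property for a fixed data set. See Choi and Hobert (2013) for univariate Laplace errors, and Hobert et al. (2018), Qin and Hobert (2015, 2018) and Hamura (2024, 2026). These properties do not control $\tau_n$. For example, let $h$ be inverted gamma with shape $\alpha\in(3/4,1)$. When $d=1$, condition $\mathcal M$ holds and the chain is trace-class, yet $\tau_n$ is at least of order $n^{1/\alpha-1}$ (Remark 5). When $d\ge3$, condition $\mathcal M$ fails, yet $\tau_n$ is bounded by Theorem 1.

**Remark 2.** In regular models, DA is known to be approximately a Gaussian autoregression whose coefficient is the fraction of missing information (Sahu and Roberts, 1999). Rigorous versions are due to Kamatani (2014) and Ascolani and Zanella (2024), and we adopt the latter's warm-start formulation. When $EZ<\infty$, our autoregressive limit is of this known kind, and what Theorem 2 adds is the bound on its rate. The cited theorems require finite Fisher information. For Laplace errors, the complete-data information is infinite for every $d$, and the observed-data information is infinite for $d\ge2$. Our lower bounds compare the step size with the width of the posterior, as in Johndrow et al. (2019).

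**Remark 3.** Dimension three enters through the identity $E|G|^{-2}=1/(d-2)$, as it does in James and Stein (1961). The efficiency factor $(d-2)/d$ is classical. It occurs in the weighted mean problem of Neyman and Scott (1948), and for $EZ<\infty$, Proposition 1(b) below is a form of Hardy's inequality. The corresponding factor $d/(d+2)$ for the shape is the efficiency of Tyler's (1987) estimator. A related effect of dimension on mean estimation with unknown variances was found by Compton and Valiant (2024).

**Remark 4.** The results concern a fixed accuracy, warm starts and a correctly specified model. They do not bound the spectral gap at a fixed $n$.

## 2 Proofs of the main results

We first compare the information in $\varepsilon$ with that in $(\varepsilon,Z)$. We then describe the posterior, and finally turn to the chain. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $c,C$ are positive constants that depend on neither $n$ nor the data. A linear change of covariates allows us to assume that $n^{-1}X^TX\to I_p$.

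### 2.1 Information inequalities

The function $\bar z(r)=E(Z\mid|\varepsilon|=r)$ is nonincreasing, since its derivative is $-r\,\mathrm{Var}(Z\mid|\varepsilon|=r)$. For $e\neq0$, the location score is
$$
s(e)=-\nabla\log f(e)=\bar z(|e|)\,e ,
$$
so $s(\varepsilon)=E(Z\varepsilon\mid\varepsilon)$. Put $s_t(e)=s(e)1\{t|e|^2>1\}$, and define
$$
J(t)=\frac1d\,E|s_t(\varepsilon)|^2,\qquad H(\delta)=\int\Big(\sqrt{f(e-\delta)}-\sqrt{f(e)}\Big)^2de .
$$
We have $|s(\varepsilon)|^2\le|\varepsilon|^{-2}E(|G|^4\mid\varepsilon)$. Hence $J$, like $\ell$, is positive, continuous, nondecreasing and $o(t)$. Set
$$
a_n=\sup\{t:nJ(t)\ge t\},\qquad b_n=\sup\{t:n\ell(t)\ge t\}.
$$
For large $n$ we have $a_n=nJ(a_n)$, $b_n=n\ell(b_n)$, and $a_n,b_n\ge cn$. In the cases below, $a_n^{-1/2}$ will be the width of the posterior of $\beta$, and $b_n^{-1/2}$ the size of a DA step.

Note that $\ell'(t)=P(Z>t)$. So if $\kappa<1$, there is a $\gamma\in(0,1)$ for which $L=\ell$ satisfies
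$$
L(\lambda t)\le C\lambda^{1-\gamma}L(t)\qquad(\lambda,t\ge1). \tag{3}
$$
If $\kappa=0$, then $\ell$ is slowly varying and $E(Z;Z<t)\sim\ell(t)$.

**Proposition 1.** *Let $d\ge3$.*

*(a) For every mixing density and every $\delta\neq0$,*
$$
c\,|\delta|^2\ell(|\delta|^{-2})\le H(\delta)\le2|\delta|^2\ell(|\delta|^{-2}),
$$
*where $c$ depends only on $d$.*

*(b) If $\kappa=0$, then $J$ is slowly varying, and all limit points of $a_n/b_n$ lie in $[1-2/d,\,1]$.*

*Proof.* (a) Observe that $|\delta|^2\ell(|\delta|^{-2})=E\min(1,Z|\delta|^2)$. Revealing $Z$ can only increase the Hellinger distance, so $H(\delta)\le2E(1-e^{-Z|\delta|^2/8})$. This gives the upper bound.

For the lower bound, let $T(e)=(|e|/|e-\delta|)^{(d-2)/2}$. Then
$$
2\sqrt{f(e)f(e-\delta)}\le f(e)T(e)+f(e-\delta)/T(e).
$$
The substitution $e\mapsto\delta-e$ shows that the two terms on the right have the same integral. Therefore $H(\delta)\ge2-2ET(\varepsilon)$. By Newton's theorem, the average of $|e-\delta|^{2-d}$ over the sphere $|e|=r$ is $\max(r,|\delta|)^{2-d}$. Hence $ET(\varepsilon)^2\le1$, and so
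$$
H(\delta)\ge E\{1-T(\varepsilon)\}^2 .
$$
The event $\{|G|\le1,\ G^T\delta\le-|G||\delta|/2\}$ is independent of $Z$, and its probability is positive and depends only on $d$. On this event, $|\varepsilon-\delta|^2\ge|\varepsilon|^2+|\varepsilon||\delta|$, so $T(\varepsilon)\le(1+\sqrt Z|\delta|)^{-1/4}$. The lower bound follows.

(b) Let $1_t$ be the indicator of $\{t|\varepsilon|^2>1\}=\{Z<t|G|^2\}$. Condition on $G$, and use slow variation together with the bound $\ell(\lambda t)\le\max(1,\lambda)\ell(t)$. Dominated convergence gives
$$
E(Z|G|^{2j}1_t)\sim\ell(t)\,E|G|^{2j},\qquad j=-1,0,1 .
$$
By Jensen's inequality, $dJ(t)\le E(Z|G|^21_t)\sim d\,\ell(t)$. By the Cauchy–Schwarz inequality,
$$
\{E(Z1_t)\}^2=\Big\{E\Big(\frac{s(\varepsilon)^T\varepsilon}{|\varepsilon|^2}1_t\Big)\Big\}^2\le dJ(t)\,E(Z|G|^{-2}1_t).
$$
Since $E|G|^{-2}=1/(d-2)$, all limit points of $J/\ell$ lie in $[1-2/d,1]$. Jensen's inequality also gives
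$$
d\{J(2t)-J(t)\}\le E\{Z|G|^2(1_{2t}-1_t)\}=o(\ell(t)),
$$
so $J$ is slowly varying. Finally, $n\ell(a_n)/a_n\asymp1$, so (3) gives $a_n\asymp b_n$. Thus $a_n/b_n=J(a_n)/\ell(b_n)\sim J(a_n)/\ell(a_n)$. ∎

**Lemma 1.** *If $h$ is of Laplace type, then $J$ is slowly varying, $b_n\sim c_0n\log n$, and*
$$
a_n\asymp n\ \ (d=1),\qquad a_n\sim c_0n\log\log n\ \ (d=2),\qquad a_n\sim(1-2/d)\,b_n\ \ (d\ge3).
$$
*Also, $E\{|s(\varepsilon)|;|\varepsilon|\le r\}=O(r)$ as $r\to0$.*

*Proof.* We have $\ell(t)\sim c_0\log t$, which gives $b_n$. Let $\mathcal L_k(r)=\int u^ke^{-ur^2/2}h(u)\,du$. As $r\to0$,
$$
\mathcal L_{1/2}(r)\to E\sqrt Z,\qquad \mathcal L_1(r)\sim2c_0\log(1/r),\qquad \mathcal L_k(r)\sim c_0\Gamma(k-1)(2/r^2)^{k-1}\quad(k>1).
$$
The product of $|s|$ and the density of $|\varepsilon|$, at radius $r$, is $2^{1-d/2}r^d\mathcal L_{d/2+1}(r)/\Gamma(d/2)$. This tends to $2c_0$, which proves the last claim. It also shows that
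$$
J(t)=\frac1d\int_{t^{-1/2}}^1\{2c_0+o(1)\}\,r\bar z(r)\,dr+J(1),
$$
where the $o(1)$ refers to $r\to0$. Now $\bar z=\mathcal L_{d/2+1}/\mathcal L_{d/2}$. So $r\bar z(r)$ is bounded near zero for $d=1$, is asymptotic to $1/\{r\log(1/r)\}$ for $d=2$, and is asymptotic to $(d-2)/r$ for $d\ge3$. Accordingly, $J(t)$ is bounded, is asymptotic to $c_0\log\log t$, or is asymptotic to $(1-2/d)c_0\log t$. ∎

Next we treat $\Sigma$. Let $f_{\delta,\Sigma}$ be the density of $\delta+\Sigma^{1/2}\varepsilon$. For a symmetric matrix $S$, let $S^\circ$ be its traceless part. Define
$$
\zeta=E(|G|^2\mid\varepsilon)=|s(\varepsilon)||\varepsilon|,\qquad \rho_3=1-\frac{\mathrm{Var}\,\zeta}{2d},\qquad \rho_2=\frac{2\rho_3}{d+2}.
$$

**Lemma 2.** *We have $0\le\rho_3<1$. The family $S\mapsto f_{0,\exp S}$ is differentiable in quadratic mean at $0$, with score $q(\varepsilon)=\frac12\{s(\varepsilon)\varepsilon^T-I_d\}$, and*
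$$
E\langle S,q\rangle^2=\tfrac12(1-\rho_2)|S^\circ|^2+\tfrac12(1-\rho_3)|S-S^\circ|^2 .
$$

*Proof.* If $Z$ is observed, the family is a normal covariance model with score $\frac12(GG^T-I_d)$. Differentiability in quadratic mean is preserved under marginalization, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). This gives $q$.

The direction $\omega=\varepsilon/|\varepsilon|$ is uniform and independent of $\zeta$, and
$$
2\langle S,q\rangle=\zeta\,\omega^TS^\circ\omega+(\zeta-d)\,\mathrm{tr}(S)/d .
$$
The formula follows from $E\zeta=d$, $E\,\omega^TS^\circ\omega=0$ and $E(\omega^TS^\circ\omega)^2=2|S^\circ|^2/\{d(d+2)\}$.

Clearly $\mathrm{Var}\,\zeta\le\mathrm{Var}|G|^2=2d$. If $\mathrm{Var}\,\zeta=0$, then $f(e)\propto|e|^{-d}$, which is not integrable. ∎

The location family need not be differentiable in quadratic mean. The following substitute is proved in the Appendix. It is a multivariate analogue of the "almost smooth" case of Ibragimov and Has'minskii (1981, Chapter II).

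**Lemma 3.** *Suppose that $J$ is slowly varying. As $t\to\infty$, uniformly for $v$ in bounded sets,*
$$
\int\Big\{\sqrt{f(e-v/\sqrt t)}-\sqrt{f(e)}-\frac{v^Ts_t(e)}{2\sqrt t}\sqrt{f(e)}\Big\}^2de=o\big(J(t)/t\big). \tag{4}
$$
*Moreover, $E(|s_t|^2;\,|s_t|>\eta\sqrt t)=o(J(t))$ for every $\eta>0$.*

The last lemma of this subsection controls the step size.

**Lemma 4.** *Let $z_1,\dots,z_n$ be iid from $h$, and suppose that $\kappa<1$. Then $(b_n\Omega)^{-1}=O_P(1)$ and, for large $n$,*
$$
P(b_n|\Omega|>\lambda)\le Ce^{-c\lambda^\gamma}\qquad(0\le\lambda\le b_n). \tag{5}
$$
*If $\kappa=0$, then $b_n\Omega\to I_p$ in probability.*

*Proof.* For $\lambda\ge1$, apply Markov's inequality to $\sum\min(z_i,\lambda b_n)$. By (3),
$$
P\Big(\sum z_i>\lambda b_n\Big)\le \frac{n\ell(\lambda b_n)}{\lambda b_n}\le C\lambda^{-\gamma},
$$
which proves the first claim.

Now let $1\le\lambda\le b_n$, $t=b_n/\lambda$ and $z_i'=\min(z_i/t,1)$. By (3), $N:=nEz_1'=n\ell(t)/t\ge c\lambda^\gamma$. Apply Bernstein's inequality to each entry of $\sum z_i'x_ix_i^T$. Its smallest eigenvalue is at least $N/4$, except with probability $Ce^{-cN}$. When this holds, $|\Omega|\le C/(tN)\le C\lambda/b_n$. Adjusting the constants gives (5).

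If $\kappa=0$, then $nP(Z>b_n)\to0$ and $nE(Z;Z\le b_n)\sim b_n$. Also,
$$
nE(Z^2;Z\le b_n)\le n\int_0^{b_n}2uP(Z>u)\,du=o(b_n^2).
$$
Truncation at $b_n$ and Chebyshev's inequality complete the proof. ∎

### 2.2 The posterior distribution

Let $\pi_n(\theta,z)$ be the joint posterior of $\theta$ and the latent variables in (1). Steps 1 and 2–3 of the algorithm sample its two conditional distributions. We write $E_\pi$ for expectation under it, with the data held fixed.

Let $\mathbb P$ be the joint law of the data and one draw $(\theta,z)$ from this posterior. Statements under $\mathbb P$ transfer to the posterior by Markov's inequality. For instance, an event of $\mathbb P$-probability at most $\eta^2$ has posterior probability at most $\eta$, except on a set of data of probability at most $\eta$.

A pair $g=(Q,A)$, with $Q\in\mathbb R^{p\times d}$ and $A$ an invertible $d\times d$ matrix, acts by
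$$
gy=XQ+yA,\qquad g(\beta,\Sigma)=(Q+\beta A,\ A^T\Sigma A).
$$
The model, the posterior and the algorithm are equivariant under this action. So we may assume that the true parameter is $\theta^0=(0,I_d)$. The next lemma is the classical matching property of right Haar priors (Eaton, 1989). Its propriety statement goes back to Fernández and Steel (1999).

**Lemma 5.** *Suppose that $X$ has rank $p$ and $n\ge p+d$. Then $\pi_n$ is almost surely proper. If $\varphi(gy,g\theta,z)=\varphi(y,\theta,z)$ for all $g$, then $\varphi(Y,\theta,z)$ has the same law under $\mathbb P$ as $\varphi(Y,\theta^0,(Z_1,\dots,Z_n))$ has under (1). In particular, $z_1,\dots,z_n$ are iid from $h$ under $\mathbb P$.*

*Proof.* Complete $X$ to an invertible matrix $(X:X_1:X_2)$, where $X_1$ has $d$ columns. Almost every $y$ can be written uniquely as $gy'$, with $y'=X_1+X_2V$ for some matrix $V$. In these coordinates, $dy\propto|\det A|^{n-p-d}\,dQ\,dA\,dV$. Given $V$, the pair $g$ therefore has law proportional to
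$$
\Big\{|\det A|^n\prod_if\big((gy')_i\big)\Big\}\ |\det A|^{-p-d}\,dQ\,dA ,
$$
and this measure is finite for almost every $V$.

The factor in braces is the likelihood of $y'$ at $g^{-1}\theta^0=(-QA^{-1},(AA^T)^{-1})$. The map $g\mapsto g^{-1}\theta^0$ takes the remaining factor to a multiple of the prior. Hence, given $V$, the law of $g^{-1}\theta^0$ is the posterior for the data $y'$.

Since $\varphi(gy',\theta^0)=\varphi(y',g^{-1}\theta^0)$ and the posterior is equivariant, the claim follows when $\varphi$ does not involve $z$. In both settings the latent vector has the conditional law in step 1, and the $r_i$ are invariant. This gives the general case. ∎

Given a sequence $c_n\to\infty$, we use the local coordinates
$$
\vartheta=(B,S)=\big(\sqrt{c_n}\,\beta,\ \sqrt n\log\Sigma\big).
$$
Define a positive definite operator $\mathcal I$ by $\langle\vartheta,\mathcal I\vartheta\rangle=|B|^2+E\langle S,q\rangle^2$.

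**Proposition 2.** *Suppose that either (i) $d\ge3$, $\kappa<1$ and $c_n=b_n$, or (ii) $J$ is slowly varying and $c_n=a_n$. Then $\vartheta$ is tight under $\mathbb P$. In case (ii), the posterior law of $\vartheta$ satisfies*
$$
\|\pi_n-\mathrm N(\hat\vartheta_n,\mathcal I^{-1})\|\to0\quad\text{in probability}, \tag{6}
$$
*where $\hat\vartheta_n=(\hat B_n,\hat S_n)=O_P(1)$ and $\hat B_n=a_n^{-1/2}\sum_ix_is_{a_n}(\varepsilon_i)^T$.*

*Proof.* **Part I: Consistency.** Choose a subsequence along which the empirical law of the $x_i$ converges. Along it, the empirical law of the $(x_i,Y_i)$ converges almost surely, whatever the true parameter. The limit determines $\beta$ through the centers of symmetry, and $\Sigma$ through the characteristic function $v\mapsto E\exp\{-v^T\Sigma v/(2Z)\}$. Thus the parameter is almost surely a measurable function of the data sequence.

Fix a large $n_0$, and regard $\pi_{n_0}$ as a proper prior for the later observations. It has a positive density. Doob's (1949) martingale argument and Fubini's theorem show that $\pi_n$ is consistent at almost every parameter value. By equivariance, it is consistent at $\theta^0$.

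**Part II: Tightness.** We follow the method of Ibragimov and Has'minskii (1981, Chapter I). Take $L=\ell$ in case (i) and $L=J$ in case (ii). Then $L$ satisfies (3) and $nL(c_n)=c_n$. By Proposition 1(a) or by (4),
$$
H(\delta)\asymp|\delta|^2L(|\delta|^{-2})\qquad\text{for small }\delta .
$$
In particular, small vectors of comparable length have comparable values of $H$. The assumptions on the design then give $\sum_iH(\beta^Tx_i)\asymp n|\beta|^2L(|\beta|^{-2})$ for small $\beta$. In local coordinates, the right side is $|B|^2L(c_n/|B|^2)/L(c_n)$. By (3), this is at most $C|B|^{2\gamma}$ for $|B|\le1$, and at least $c|B|^{2\gamma}$ for $|B|\ge1$.

Let $\mathsf d$ denote the $L^2$ distance between square roots of densities, and take $(\delta,\Sigma)$ near $(0,I_d)$. By symmetry, $\mathsf d(f_{\delta,\Sigma},f)=\mathsf d(f_{-\delta,\Sigma},f)$. The triangle inequality gives
$$
H(2\Sigma^{-1/2}\delta)^{1/2}\le2\,\mathsf d(f_{\delta,\Sigma},f),\qquad \mathsf d(f_{0,\Sigma},f)\le\mathsf d(f_{\delta,\Sigma},f)+H(\Sigma^{-1/2}\delta)^{1/2}.
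$$
With Lemma 2, these yield $\mathsf d^2(f_{\delta,\Sigma},f)\ge c\{H(\delta)+|\log\Sigma|^2\}$. In the other direction, revealing $Z$ shows that $\mathsf d(f_{\delta,\Sigma},f_{\delta,\Sigma'})\le C|\log\Sigma-\log\Sigma'|$ for $\Sigma,\Sigma'$ near $I_d$.

Let $\Lambda_n(\vartheta)$ be the likelihood ratio with respect to $\theta^0$. Let $U_n$ be the image, in local coordinates, of a small fixed neighborhood of $\theta^0$. For product measures, $\mathsf d^2$ is subadditive and $1-\mathsf d^2/2$ is multiplicative. So, for $\vartheta,\vartheta'\in U_n$ with $|\vartheta-\vartheta'|\le1$,
$$
E\{\Lambda_n^{1/2}(\vartheta)-\Lambda_n^{1/2}(\vartheta')\}^2\le C|\vartheta-\vartheta'|^{2\gamma},\qquad E\Lambda_n^{1/2}(\vartheta)\le Ce^{-c|\vartheta|^{2\gamma}}. \tag{7}
$$

Let $k$ be the dimension of $\vartheta$, and let $\mathcal Q$ be a unit cube at distance $R$ from the origin. Cut $\mathcal Q\cap U_n$ into at most $C\eta^{-k}$ pieces of diameter at most $\eta\le1$. On each piece, compare $\Lambda_n^{1/2}$ with its value at one point. Minkowski's inequality and (7) give
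$$
E\Big(\int_{\mathcal Q\cap U_n}\Lambda_n\Big)^{1/2}\le C\eta^{-k}e^{-cR^{2\gamma}}+C\eta^\gamma .
$$
Take $\eta^{k+\gamma}=e^{-cR^{2\gamma}}$ and sum over a lattice of cubes. It follows that $E(\int_{U_n\cap\{|\vartheta|>R\}}\Lambda_n)^{1/2}\to0$ as $R\to\infty$, uniformly in large $n$.

The first bound in (7), with $\vartheta'=0$, shows that the average of $\Lambda_n$ over $\{|\vartheta|\le r\}$ is at least $1/4$ with probability at least $1-Cr^{2\gamma}$. Hence $1/\int_{U_n}\Lambda_n=O_P(1)$. The prior has a continuous positive density in $(\beta,\log\Sigma)$, and $\pi_n(U_n)\to1$ by Part I. Tightness follows.

**Part III: Normal limit.** Assume (ii) and fix $\vartheta$. Let $(1+w_{ni}/2)^2$, with $w_{ni}\ge-2$, be the $i$th factor of $\Lambda_n(\vartheta)$. Put
$$
g_{ni}=a_n^{-1/2}x_i^TB\,s_{a_n}(\varepsilon_i)+n^{-1/2}\langle S,q(\varepsilon_i)\rangle .
$$
Write $\sqrt{f_{\delta,\Sigma}}-\sqrt f$ as the sum of $\sqrt{f_{\delta,I}}-\sqrt f$ and a translate of $\sqrt{f_{0,\Sigma}}-\sqrt f$. Lemmas 2 and 3, and the continuity of translation in $L^2$, give $\sum_iE(w_{ni}-g_{ni})^2\to0$.

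The $g_{ni}$ are centered, and they satisfy Lindeberg's condition by Lemma 3. Since $s$ is odd and $q$ is even, $\sum Eg_{ni}^2\to\langle\vartheta,\mathcal I\vartheta\rangle$. Also, $Ew_{ni}=-Ew_{ni}^2/4$. Expanding the logarithm now gives
$$
\log\Lambda_n(\vartheta)=\sum w_{ni}-\tfrac14\sum w_{ni}^2+o_P(1)=\langle\vartheta,\mathcal I\hat\vartheta_n\rangle-\tfrac12\langle\vartheta,\mathcal I\vartheta\rangle+o_P(1),
$$
where $\hat\vartheta_n$ is defined by $\langle\vartheta,\mathcal I\hat\vartheta_n\rangle=\sum g_{ni}$ and is asymptotically $\mathrm N(0,\mathcal I^{-1})$.

Let $\Lambda_n^0(\vartheta)$ be the exponential of the quadratic on the right. Both $\Lambda_n(\vartheta)$ and its limit in law have mean one, so $\Lambda_n(\vartheta)$ is uniformly integrable. Hence, for each $R$,
$$
E\big\{|\Lambda_n(\vartheta)-\Lambda_n^0(\vartheta)|;\ |\hat\vartheta_n|\le R\big\}\to0,
$$
and this expectation is bounded for $\vartheta$ in bounded sets. By dominated convergence, the integral of $|\Lambda_n-\Lambda_n^0|$ over any bounded set tends to zero in probability. Together with tightness, this proves (6). ∎

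We also need the conditional law of $S$ given $z$. Put $D=(\Psi-nI_d)/\sqrt n$.

**Lemma 6.** *In either case of Proposition 2, $D$ is tight under $\mathbb P$. Uniformly for $D$ in bounded sets, the difference between the density of $S$ given $z$ and the $\mathrm N(D,2I)$ density on symmetric matrices tends to zero, both in $L^1$ and uniformly on bounded sets.*

*Proof.* In step 2, $W=nI_d+O_P(\sqrt n)$ and $\lambda_{\min}(W)\Sigma\le\Psi\le\lambda_{\max}(W)\Sigma$. So tightness of $S$ implies that of $D$. Conversely, the conditional laws of $S$ are tight when $D$ is bounded.

With respect to the prior on $\Sigma$, the logarithm of the conditional density is, up to a constant,
$$
-\frac{n-p}{2\sqrt n}\,\mathrm{tr}\,S-\frac12\mathrm{tr}\big(\Psi e^{-S/\sqrt n}\big)=\text{const}+\frac12\langle D,S\rangle-\frac14|S|^2+O(n^{-1/2}),
$$
uniformly for bounded $D$ and $S$. Tightness identifies the normalizing constant. ∎

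### 2.3 The Markov chain

For a function $F(\theta)$, let $F^*(z)=E_\pi(F\mid z)$, so that $KF=E_\pi(F^*\mid\theta)$. The operator $K$ is a positive self-adjoint contraction on $L^2(\pi_n)$ (Liu, Wong and Kong, 1994). Its Dirichlet form is
$$
\mathcal E(F)=\langle F,(I-K)F\rangle=E_\pi(F-F^*)^2 .
$$
Our upper bounds use weak Poincaré inequalities (Röckner and Wang, 2001). Let $t_n\ge1$. Say that a class of $[0,1]$-valued functions satisfies *condition* $\mathcal P(t_n)$ if, for each $\eta>0$, there is a $C_\eta\ge1$ such that, for all large $n$ and with probability at least $1-\eta$,
$$
\mathrm{Var}_\pi F\le C_\eta\,t_n\,\mathcal E(F)+\eta\qquad\text{for every }F\text{ in the class.} \tag{8}
$$

**Lemma 7.** *If the class of all $[0,1]$-valued functions satisfies $\mathcal P(t_n)$, then $\tau_n=O_P(t_n)$.*

*Proof.* For a warm start $\nu$, let $F=M^{-1}d\nu/d\pi_n$. By the spectral theorem, $\mathcal E(K^mF)\le\sup_{0\le x\le1}x^{2m}(1-x)\le1/m$. Applying (8) to $K^mF$ gives
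$$
\|\nu K^m-\pi_n\|^2\le M^2\,\mathrm{Var}_\pi(K^mF)\le M^2(C_\eta t_n/m+\eta).
$$
Take any $\eta\le\epsilon^2/(2M^2)$, and then $m\ge C_\eta t_n/\eta$. ∎

*Proof of Theorem 1.* Take $c_n=b_n$. By Proposition 2 and Lemmas 4–6, the quantities $\vartheta$, $D$, $b_n\Omega$ and $(b_n\Omega)^{-1}$ are tight under $\mathbb P$. By step 3, so is $\sqrt{b_n}\,\mu$. Let $\mathcal Z$ be the set of $z$ for which the last four of these have norm at most $R$.

Fix $\eta\in(0,1)$. Choose $R$ so that, with probability at least $1-\eta$, both $\mathcal Z^c$ and $\{|\vartheta|>R\}$ have posterior probability at most $\eta/2$. By Lemma 6 and step 3, for large $n$,
$$
C^{-1}\le\pi_n(\vartheta\mid z)\le C\qquad(z\in\mathcal Z,\ |\vartheta|\le R).
$$
The posterior of $\vartheta$ is a mixture of these conditional laws. So, for each $z\in\mathcal Z$, it is bounded by $C^2\pi_n(\cdot\mid z)$ plus a measure of mass at most $\eta$. Therefore, for $0\le F\le1$,
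$$
\mathrm{Var}_\pi F\le\int\{F-F^*(z)\}^2d\pi_n\le C^2\,\mathrm{Var}_\pi(F\mid z)+\eta .
$$
Averaging over $z\in\mathcal Z$ gives $\mathrm{Var}_\pi F\le2C^2\mathcal E(F)+\eta$. This is $\mathcal P(1)$, and Lemma 7 applies. ∎

The same argument can be applied to the density of $S$ alone, and it then uses only Lemma 6 and the tightness of $S$. Thus, in every dimension,
$$
\text{if }J\text{ is slowly varying, the }[0,1]\text{-valued functions of }\Sigma\text{ satisfy }\mathcal P(1). \tag{9}
$$

*Proof of Theorem 2.* Take $c_n=a_n$. By Proposition 1(b), (6) holds. It suffices to show that every subsequence has a further subsequence along which the conclusions hold almost surely. So we may assume that $1-a_n/b_n\to\rho_1\in[0,2/d]$.

Use the standardized coordinates $\mathcal I^{1/2}(\vartheta-\hat\vartheta_n)$. Let $\mathsf R$ be the operator that multiplies the components $B$, $S^\circ$ and $S-S^\circ$ by $\rho_1$, $\rho_2$ and $\rho_3$, respectively. Then $I-\mathsf R$ is positive definite.

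By Lemmas 4 and 5, $a_n\Omega\to(1-\rho_1)I_p$ under $\mathbb P$. Also, $\Sigma\to I_d$. Let $T_n(z)$ be the point $(\sqrt{a_n}\,\mu,D)$ in standardized coordinates. Step 3, Lemmas 2 and 6, and (6) give
$$
E_\pi\big\|\pi_n(\cdot\mid z)-\mathrm N(T_n(z),I-\mathsf R)\big\|\to0,\qquad\|\pi_n-\mathrm N(0,I)\|\to0 \tag{10}
$$
in probability. Pass to a subsequence along which both limits hold almost surely, and fix such a data sequence.

Let $\sigma_n$ be the posterior law of $T_n(z)$. By (10), $\sigma_n*\mathrm N(0,I-\mathsf R)\to\mathrm N(0,I)$. Dividing characteristic functions shows that $\sigma_n$ converges weakly to $\mathrm N(0,\mathsf R)$.

Two consecutive states of the stationary chain are conditionally iid given $z$. Their joint law is therefore within $o(1)$ of
$$
\int\mathrm N(t,I-\mathsf R)\otimes\mathrm N(t,I-\mathsf R)\ \sigma_n(dt).
$$
The densities of these mixtures converge pointwise. By Scheffé's lemma, the joint law converges in total variation to that of two standard normal vectors with cross-covariance $\mathsf R$. So, with $K_\infty(x,\cdot)=\mathrm N(\mathsf Rx,I-\mathsf R^2)$,
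$$
\Delta_n:=\int\|K(x,\cdot)-K_\infty(x,\cdot)\|\,\pi_n(dx)\to0 .
$$

If $\nu$ is warm, then so is each $\nu K^j$. Coupling one step at a time shows that the $m$-step paths of $K$ and $K_\infty$ started from $\nu$ are within $mM\Delta_n$ in total variation. Next, let $\nu'$ be the probability measure whose density with respect to $\mathrm N(0,I)$ is proportional to $d\nu/d\pi_n$, taken with values in $[0,M]$. By (10), $\|\nu-\nu'\|\to0$ and $\nu'\le(M+o(1))\mathrm N(0,I)$, uniformly in $\nu$.

The pair $(B,S^\circ)$ is a one-to-one function of $\beta$ and the shape. Under $K_\infty$ it is itself a Gaussian autoregression, whose operator has norm $\max(\rho_1,\rho_2)\le2/d$ on centered functions. Its initial chi-square distance from stationarity under $\nu'$ is at most $M-1+o(1)$. This proves (2). For $h$ of Laplace type, Lemma 1 gives $\rho_1=2/d$ and $a_n\sim(1-2/d)c_0n\log n$, which proves the last assertion. ∎

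*Proof of Corollary 1.* The extra step redraws $\mathrm{tr}\,S$ from its conditional law under $\pi_n$, given $(B,S^\circ)$. Averaged over $\pi_n$, the distance between this kernel and its counterpart for $\mathrm N(0,I)$ is at most $2\|\pi_n-\mathrm N(0,I)\|$. So the preceding coupling applies, with $\rho_3$ replaced by $0$ in $K_\infty$. ∎

*Proof of Theorem 3.* We always have $\tau_n\ge1$, so the case $d\ge3$ follows from Theorem 1. Let $d\le2$, $c_n=a_n$ and $t_n=b_n/a_n$. By Lemma 1, (6) holds, and we must show that $\tau_n$ has exact order $t_n$.

**Part I: Lower bound.** Let $\mathcal H$ be the set where the entry $B_{11}$ exceeds its posterior median. Then $\nu=\pi_n(\cdot\mid\mathcal H)$ is warm. Put $\eta=(1/2-\epsilon)/8$ and
$$
F=g_1\big(B_{11}-(\hat B_n)_{11}\big)\,g_2(\log\Sigma_{11}),\qquad g_1(x)=\min(1,x_+/\eta),\quad g_2(x)=(1-|x|)_+ .
$$
By (6), $\|1_{\mathcal H}-F\|_2^2\le\eta+o_P(1)$, where the norm is that of $L^2(\pi_n)$. Since $0\le I-K^m\le I$ and $I-K^m\le m(I-K)$,
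$$
\nu K^m(\mathcal H)=1-2\langle1_{\mathcal H},(I-K^m)1_{\mathcal H}\rangle\ge1-4\|1_{\mathcal H}-F\|_2^2-4m\,\mathcal E(F).
$$
At $m=\tau_n$ the left side is at most $1/2+\epsilon$. Hence $\tau_n\mathcal E(F)\ge\eta-o_P(1)$.

Now $\mathcal E(F)\le E_\pi(F-F')^2$ for any function $F'$ of $z$. Obtain $F'$ from $F$ by replacing $\beta_{11}$ with $\mu_{11}$ and $\Sigma_{11}$ with $\Psi_{11}/n$. Given $z$, the ratio $\Psi_{11}/\Sigma_{11}$ is $\chi^2_{n-p-d+1}$. Given $(z,\Sigma)$, the difference $\beta_{11}-\mu_{11}$ is $\mathrm N(0,\Omega_{11}\Sigma_{11})$, and $\Sigma_{11}$ is bounded where $g_2>0$. Therefore
$$
\mathcal E(F)\le C\,E_\pi\min(1,a_n|\Omega|)+C/n .
$$
By Lemma 5 and (5), the expectation of $\min(1,a_n|\Omega|)$ under $\mathbb P$ is
$$
t_n^{-1}\int_0^{t_n}\mathbb P(b_n|\Omega|>\lambda)\,d\lambda\le C/t_n .
$$
As $t_n=O(n)$, we conclude that $\mathcal E(F)=O_P(1/t_n)$, and so $t_n/\tau_n=O_P(1)$.

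**Part II: The scores.** Define
$$
\xi=\nabla_B\log\pi_n(\theta,z)=a_n^{-1/2}\sum_iz_ix_i(y_i-\beta^Tx_i)^T\Sigma^{-1},\qquad\bar\xi=E_\pi(\xi\mid\theta).
$$
Write $\xi=\xi'+\xi''$, where $\xi'$ collects the terms with $z_i\le b_n$. The norms of $\xi'\Sigma^{1/2}$, $\xi''\Sigma^{1/2}$ and $\bar\xi\Sigma^{1/2}$ are invariant. By Lemma 5, under $\mathbb P$,
$$
E|\xi'\Sigma^{1/2}|^2\le\frac{Cn\ell(b_n)}{a_n}=Ct_n,\qquad E|\xi''\Sigma^{1/2}|\le\frac{CnE(\sqrt Z;Z>b_n)}{\sqrt{a_n}}\le\frac{Cn}{\sqrt{a_nb_n}}\to0. \tag{11}
$$

At $\theta=\theta^0$,
$$
\bar\xi-\hat B_n=a_n^{-1/2}\sum_ix_is(\varepsilon_i)^T1\{a_n|\varepsilon_i|^2\le1\}.
$$
For $d=1$ this tends to zero in $L^2$, because $E|s|^2<\infty$. For $d=2$ its $L^1$ norm is $O(n/a_n)=o(1)$, by Lemma 1. Since $\hat B_n$ is bounded in $L^2$, Lemma 5 shows that $|\bar\xi\Sigma^{1/2}|$ is uniformly integrable under $\mathbb P$.

For fixed $(y,\theta)$, let $\beta'$ be a posterior draw. Consider the total variation distance between the law of $\sqrt{a_n}(\beta'-\beta)$ and $\mathrm N_{p,d}(\bar\xi\Sigma,I_p,\Sigma)$. This distance is an invariant function of $(y,\theta)$. By (6), it tends to zero in probability at $\theta^0$, and hence it also does so under $\mathbb P$. But (6) also says that the law of $\sqrt{a_n}(\beta'-\beta)$ is close to $\mathrm N_{p,d}(\hat B_n-B,I_p,I_d)$. Since $\Sigma\to I_d$, comparing the two normal laws gives
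$$
\bar\xi+B-\hat B_n\to0\quad\text{in }\mathbb P\text{-probability}. \tag{12}
$$

**Part III: Upper bound.** We verify $\mathcal P(t_n)$ by showing that a function with a small Dirichlet form is close to a function of $\Sigma$. Fix $\eta>0$, and take $C_\eta$ from (9). Let $\mathcal K=\{|B|\le R,\ |S|\le R\}$. Choose $R$ so that, with probability at least $1-\eta$, we have $|\hat B_n|\le R$ and $\pi_n(\mathcal K^c)\le\eta/C_\eta$. We work on the intersection of this event with the one in (9). All $O_P$ and $o_P$ terms below are uniform over $0\le F\le1$.

Factor the normal density in (6) as $\phi_1(B)\phi_2(S)$, and put
$$
w(\vartheta)=\pi_n(\vartheta)\,KF(\vartheta)=\int F^*(z)\,\pi_n(\vartheta,z)\,dz .
$$
By (11) and Fubini's theorem, $w$ is weakly differentiable in $B$ on $\mathcal K$, with gradient $\pi_nE_\pi(F^*\xi\mid\theta)$. Since $\nabla\log\phi_1=\hat B_n-B$,
$$
\phi_1\nabla_B(w/\phi_1)=\pi_n\Big[E_\pi\{(F^*-KF)\xi\mid\theta\}+KF\cdot(\bar\xi+B-\hat B_n)\Big].
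$$
We have $E_\pi(F^*-KF)^2\le E_\pi(F^*-F)^2=\mathcal E(F)$. Bound the first term in brackets by the Cauchy–Schwarz inequality and (11). Bound the second by (12) and uniform integrability. This gives
$$
\int_{\mathcal K}\phi_1\,|\nabla_B(w/\phi_1)|\,d\vartheta\le O_P(1)\sqrt{t_n\mathcal E(F)}+o_P(1). \tag{13}
$$

On $\{|B|\le R\}$, the density $\phi_1$ lies between two positive constants. For each $S$, let $\bar w(S)\ge0$ be the average of $w/\phi_1$ over this ball. By the $L^1$ Poincaré inequality on a ball, $\int_{\mathcal K}|w-\bar w\phi_1|\,d\vartheta$ also satisfies a bound of the form (13).

Put $F_1=\min(1,\bar w/\phi_2)$, which is a function of $\Sigma$. Using (6) twice,
$$
\int_{\mathcal K}|KF-F_1|\,d\pi_n\le\int_{\mathcal K}|KF\,\phi_1\phi_2-\bar w\phi_1|\,d\vartheta+o_P(1)\le\int_{\mathcal K}|w-\bar w\phi_1|\,d\vartheta+o_P(1).
$$
Moreover, $\|F-KF\|_2^2\le\mathcal E(F)$. Hence
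$$
\|F-F_1\|_2^2\le\|F-F_1\|_1\le O_P(1)\sqrt{t_n\mathcal E(F)}+\eta/C_\eta+o_P(1).
$$
Finally, apply (9) to $F_1$, and use $\mathcal E(F_1)\le2\mathcal E(F)+2\|F-F_1\|_2^2$. We obtain
$$
\mathrm{Var}_\pi F\le2\|F-F_1\|_2^2+2\,\mathrm{Var}_\pi F_1\le O_P(1)\sqrt{t_n\mathcal E(F)}+8\eta+o_P(1).
$$
Since $C\sqrt x\le C^2x/\eta+\eta$ and $\eta$ is arbitrary, $\mathcal P(t_n)$ holds. Lemma 7 now gives $\tau_n=O_P(t_n)$. ∎

**Remark 5.** Part I used only three facts: $\kappa<1$, slow variation of $J$, and $b_n/a_n=O(n)$. Let $d=1$, and let $h$ be inverted gamma with shape $\alpha\in(3/4,1)$. Then $\kappa=1-\alpha$ and $b_n\asymp n^{1/\alpha}$. At radius $r\to0$ we have $|s|^2f\asymp r^2\mathcal L_{3/2}(r)^2\asymp r^{4\alpha-4}$, which is integrable. So $J$ is bounded and $a_n\asymp n$. This gives the lower bound $n^{1/\alpha-1}$ quoted in Remark 1.

## Appendix

*Proof of Lemma 3.* Let $\phi=\sqrt f$. Then $-\nabla\phi(e)=\frac12e\,w(|e|)$, where $w=\bar z\phi$ is a nonincreasing function of the radius. Suppose that $|v|\le R$, and fix $k\ge\max(1,2R)$. Put $\delta=v/\sqrt t$, $r=k/\sqrt t$ and $\alpha=R/k\le1/2$. We split the integral in (4) at radius $r$.

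**Part I: $|e|>r$.** Here the expression in braces in (4) equals
$$
\frac12\int_0^1\delta^T\big\{(e-\lambda\delta)\,w(|e-\lambda\delta|)-e\,w(|e|)\big\}\,d\lambda .
$$
Let $w_\pm=w((1\pm\alpha)|e|)$. Since $|\delta|\le\alpha|e|$, monotonicity bounds the absolute value of this expression by $|\delta||e|(w_--w_++\alpha w_-)$. A change of variables and slow variation give
$$
\int_{|e|>r}|e|^2w_\pm^2\,de=\{(1\pm\alpha)^{-d-2}+o(1)\}\,d\,J(t).
$$
Also, $(w_--w_+)^2\le w_-^2-w_+^2$. So this region contributes at most $\{C\alpha+o(1)\}J(t)/t$, where $C$ does not depend on $k$.

**Part II: $|e|\le r$.** The term containing $s_t$ contributes at most $C\{J(t)-J(t/k^2)\}/t=o(J(t)/t)$. Let $\phi_{2r}$ be the value of $\phi$ at radius $2r$. Then
$$
\int_{|e|\le r}\{\phi(e-\delta)-\phi(e)\}^2de\le4\int_{|e|\le2r}(\phi-\phi_{2r})^2de\le\frac{16}{d^2}\int_{|e|\le2r}|e|^2|\nabla\phi|^2de .
$$
The second inequality follows by applying Minkowski's inequality to
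$$
\phi(e)-\phi_{2r}=\int_1^\infty|e|\,|\nabla\phi(\lambda e)|\,1\{\lambda|e|\le2r\}\,d\lambda .
$$
Splitting into dyadic shells gives
$$
\int_{|e|\le2r}|e|^2|\nabla\phi|^2de\le Cr^2\sum_{j\ge0}4^{-j}\big\{J(4^j/r^2)-J(4^{j-1}/r^2)\big\}.
$$
For any $\eta\in(0,1)$ and all large $t$, slow variation bounds the $j$th difference by $\eta(1+\eta)^jJ(t)$. So this region contributes $o(J(t)/t)$. Letting $t\to\infty$ and then $k\to\infty$ proves (4).

**Part III: Lindeberg's condition.** Since $\bar z$ is nonincreasing,
$$
|s(e/2)|\ge|s(e)|/2,\qquad f(e/2)\ge f(e)\exp\{3|s(e)||e|/8\}.
$$
On the set where $|e|>k/\sqrt t$ and $|s(e)|>\eta\sqrt t$, it follows that
$$
|s(e)|^2f(e)\le4\exp\{-3\eta k/8\}\,|s(e/2)|^2f(e/2).
$$
Integrating, we obtain
$$
E(|s_t|^2;\,|s_t|>\eta\sqrt t)\le d\{J(t)-J(t/k^2)\}+2^{d+2}d\exp\{-3\eta k/8\}\,J(4t/k^2).
$$
Divide by $J(t)$, let $t\to\infty$, and then let $k\to\infty$. ∎
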